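# A short proof of the equivalence of linear programs and zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract** Adler (2013) completed Dantzig's reduction of linear programs to zero-sum games and derived Farkas' Lemma from the Minimax Theorem. We obtain both results from one short argument about a game of Brooks and Reny. Apart from the Minimax Theorem, the argument uses only that a matrix has finitely many submatrices. It proves Farkas' Lemma and strong duality for all real data. With Cramer's rule, it gives a strongly polynomial reduction to one game for rational or algebraic data. For arbitrary real data, we give a short form of Adler's reduction to a sequence of games.

**Keywords** Linear programming · Zero-sum games · Minimax theorem · Strong duality · Farkas' lemma

## 1 Introduction

The subject of this note is the passage from zero-sum games to linear programming (LP). It has two parts: deducing LP duality from the Minimax Theorem, and solving an LP problem with a solver for games. Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, the primal and dual problems are

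$$\min\ c^\top x\quad\text{s.t.}\quad Ax\ge b,\ x\ge0, \tag{1}$$

$$\max\ b^\top y\quad\text{s.t.}\quad A^\top y\le c,\ y\ge0. \tag{2}$$

We write $e$ for a vector of ones. In our games the column player maximizes.

**Theorem 1** (Minimax Theorem, von Neumann 1928) *For every real matrix $G$ there are probability vectors $p,y$ and a number $v$ such that*

$$Gp\ge ve,\qquad y^\top G\le ve^\top. \tag{3}$$

We call $(p,y,v)$ a *solution* of the game $G$. The nonnegative numbers $y^\top(Gp-ve)$ and $(ve^\top-y^\top G)p$ add up to zero. Hence *equality holds in (3) for the rows in the support of $y$ and for the columns in the support of $p$.*

Dantzig (1951) associated with (1–2) the symmetric game

$$\begin{pmatrix}0&A&-b\\-A^\top&0&c\\b^\top&-c^\top&0\end{pmatrix}, \tag{4}$$

and observed that some of its solutions fail to settle the two problems. Adler (2013) closed this gap with three results. For rational or algebraic data, he reduced LP to one game, using a bound from Carathéodory's Theorem. For real data, he reduced LP to a sequence of games. He also deduced Farkas' Lemma from the Minimax Theorem through the theorems of Ville, Gordan and Tucker.

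This last deduction was shortened by von Stengel (2024), who kept Tucker's Theorem and the elimination of variables. Brooks and Reny (2023) and von Stengel (2024) also constructed single games that yield either optimal solutions or an infeasibility certificate for (1) or (2). The simplest treatment of these games known to us is that of Adler and von Stengel (2026). They identify the players' problems with a bounded Phase I program and its dual. They then need a Phase I optimum at which the bound is slack, and obtain it from the theorem that an LP problem in standard form with finite value has an optimal basic feasible solution.

Our proof needs no auxiliary program, no theorem on the attainment of optima, and no basic feasible solutions. The column player has a budget $t$. If the game has negative value and the row strategy is not an infeasibility certificate, then the whole budget is spent. The equations on the two supports then bound $t$, so this cannot happen when $t$ is large. The bound comes from a solution of a system of linear *equations*, with no sign conditions. This is why no theory of inequalities is required.

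The game is that of Brooks and Reny, written for an arbitrary system of inequalities. Their threshold for $t$ is also defined through submatrices, namely through the inverses of nonsingular ones. (For their proof we rely on the account of Adler and von Stengel.) The study of a game through the linear equations on its supports goes back to Shapley and Snow (1950). Our contribution is the proof of Proposition 3. The reduction for real data in Subsect. 3.2 follows Adler's idea and simplifies only its execution.

## 2 Problem setup and summary of the results

Following Adler, we work with linear feasibility (LF) problems. Let

$$X(A,b)=\{x\ge0\mid Ax=b\},\qquad Y(A,b)=\{y\mid y^\top A\le0,\ y^\top b>0\},$$

$$X^{\ge}(A,b)=\{x\ge0\mid Ax\ge b\},\qquad Y^{\ge}(A,b)=\{y\in Y(A,b)\mid y\ge0\}.$$

Problem $F(A,b)$ asks for a point of $X(A,b)$ or of $Y(A,b)$. Problem $F^{\ge}(A,b)$ asks for a point of $X^{\ge}(A,b)$ or of $Y^{\ge}(A,b)$. In each problem the second kind of answer certifies infeasibility.

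**Lemma 2** *At most one of $X(A,b)$ and $Y(A,b)$ is nonempty. The same holds for $X^{\ge}(A,b)$ and $Y^{\ge}(A,b)$.*

*Proof* Points $x$ and $y$ of the two sets would give $0\ge y^\top Ax\ge y^\top b>0$. □

The two forms are interchangeable. Slack variables turn $F^{\ge}(A,b)$ into $F((A\ \ {-I_m}),b)$, where $I_m$ is the identity matrix. In the other direction, the $(m+1)\times m$ matrix

$$E=\begin{pmatrix}I_m\\-e^\top\end{pmatrix}$$

satisfies $Ez\ge0$ only for $z=0$. Therefore

$$X(A,b)=X^{\ge}(EA,Eb),\qquad u\in Y^{\ge}(EA,Eb)\ \Rightarrow\ E^\top u\in Y(A,b). \tag{5}$$

Let $A_{IJ}$ be the submatrix of $A$ with rows $I$ and columns $J$, and let $A_{\bullet J}$ consist of the full columns indexed by $J$. Call $\kappa\ge0$ a *bound for $A$* if every solvable system

$$w^\top A_{IJ}=e^\top\qquad(I,J\ne\emptyset) \tag{6}$$

has a solution with $\|w\|_1\le\kappa$. *Every real matrix has a bound:* there are finitely many systems (6), and we may pick one solution of each solvable one.

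For $t>0$, define the $m\times(n+1)$ game

$$G_t(A,b)=t\,(A\ \ 0)-be^\top .$$

**Proposition 3** *Let $\kappa$ be a bound for $A$ and let $t>2\kappa\|b\|_\infty$. Let $(p,y,v)$ be any solution of $G_t(A,b)$, and put $x=t(p_1,\dots,p_n)^\top$.*

(a) *If $v\ge0$, then $x\in X^{\ge}(A,b)$.*

(b) *If $v<0$, then $y\in Y^{\ge}(A,b)$.*

*Proof* With $\lambda=(y^\top b+v)/t$, the inequalities (3) read

$$Ax\ge b+ve,\qquad y^\top(A\ \ 0)\le\lambda e^\top .$$

The first gives (a). Now let $v<0$. The last column gives $\lambda\ge0$, so

$$0<-v\le y^\top b\le\|b\|_\infty .$$

It remains to show that $\lambda=0$. Suppose that $\lambda>0$, and let $I$ and $J$ be the supports of $y$ and $p$. The last column is then slack, so it is not in $J$, and $e^\top x_J=t$. Equality on the supports gives

$$A_{IJ}x_J=b_I+ve,\qquad y_I^\top A_{IJ}=\lambda e^\top .$$

Thus $y_I/\lambda$ solves (6), and so (6) has a solution $w$ with $\|w\|_1\le\kappa$. But then

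$$t=e^\top x_J=w^\top A_{IJ}x_J=w^\top(b_I+ve)\le2\kappa\|b\|_\infty<t,$$

a contradiction. □

The results of Adler (2013) are the next two theorems. Section 3 defines strongly polynomial reductions and proves the first. Section 4 proves the second and applies both to the LP problems (1–2).

**Theorem 4** *Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$.*

(a) *Suppose that the entries of $A$ are rational, or are algebraic and given together with nonzero integer polynomials of which they are roots. Then $F(A,b)$ has a strongly polynomial reduction to one game of size $(m+1)\times(n+1)$.*

(b) *For arbitrary real data, $F(A,b)$ has a strongly polynomial reduction to at most $n$ games, each of size at most $(m+1)\times(n+1)$.*

*In both parts, the games may be replaced by Dantzig games (4) of order at most $m+n+3$.*

**Theorem 5** (Farkas 1902) *For all real $A$ and $b$, exactly one of $X(A,b)$ and $Y(A,b)$ is nonempty.*

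## 3 Reduction of LF problems to zero-sum games

A reduction may call a solver that returns an arbitrary solution of a given game. We call the reduction *strongly polynomial* if it meets two conditions.

- The number of arithmetic operations and comparisons outside the solver is polynomial in the number of input numbers. For algebraic data, these include the coefficients of the given polynomials.
- For rational data, given as numerators and denominators, the payoffs have bit length polynomial in that of the input. All other numbers have bit length polynomial in that of the input and of the solver's rational answers.

A strongly polynomial algorithm for LP itself has recently been announced (OpenAI 2026). We make no use of it.

We first dispose of the last sentence of Theorem 4 by the standard symmetrization (Gale et al. 1950). Let $G$ be a $k\times l$ game. Adding a constant to all payoffs changes only $v$, so assume that they are positive. Form (4) with $(A,b,c)=(G,e,e)$, a game of order $k+l+1$. A skew-symmetric game has value zero, so an optimal strategy $(y,x,\tau)$ satisfies

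$$Gx\ge\tau e,\qquad G^\top y\le\tau e,\qquad e^\top y\ge e^\top x .$$

If $\tau=0$, then $y=0$ and hence $x=0$, which is impossible. So $\tau>0$ and $x\ne0$. From $\tau e^\top y\le y^\top Gx\le\tau e^\top x$ we get $e^\top x=e^\top y=:s>0$. Then $(x/s,\,y/s,\,\tau/s)$ solves $G$.

### 3.1 Karp-type reduction

Proposition 3 is already a reduction to one game, once a bound $\kappa$ is known. The following determinant estimate is standard; for its algebraic version compare Adler and Beling (1994). For an integer matrix, take $d=1$.

**Lemma 6** *Let $A$ be a real matrix with $m$ rows whose entries are algebraic integers in a number field of degree at most $d$. Suppose that all conjugates of the entries have absolute value at most $\theta$, where $\theta\ge1$. Then $m(m\theta)^{md}$ is a bound for $A$.*

*Proof* Suppose that (6) is solvable, and let $W$ be a nonsingular submatrix of $A_{IJ}$ of the largest order. The rows of $A_{IJ}$ that meet $W$ span its row space, so some solution $w$ is supported on these rows. By Cramer's rule, each of the at most $m$ nonzero entries of $w$ has the form $\det W'/\det W$, where $W'$ is $W$ with one row replaced by $e^\top$.

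Put $H=(m\theta)^m$. Then $\det W'$ and all conjugates of $\det W$ have absolute value at most $H$. The product of the conjugates of $\det W$ is a nonzero integer, so $|\det W|\ge H^{1-d}$. Hence $\|w\|_1\le mH^d$. □

*Proof of Theorem 4(a)* Regard each rational entry as the root of a linear integer polynomial. Let $q$ be the absolute value of the product of the leading coefficients of the polynomials, and let $h$ be the largest absolute value of a coefficient. Let $d$ be the product of their degrees, or any smaller known bound on the degree of the field generated by the entries.

The entries of $qEA$ are algebraic integers. By Cauchy's bound on the roots of a polynomial, their conjugates have absolute value at most $\theta=mq(1+h)$. Lemma 6, applied with $m+1$ rows, gives a bound $\kappa$ for $qEA$. Set $t=2\kappa\|qEb\|_\infty+1$ and solve $G_t(qEA,qEb)$. By Proposition 3 and (5), any solution answers $F(A,b)$.

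Computing $\kappa$ from $\theta$ takes $O(\log((m+1)d))$ operations, by rounding the exponent up to a power of two and squaring repeatedly. Here $\log_2 d$ is at most the number of given coefficients. The bit length of $\kappa$ is polynomial in $d$ and the input length, and $d=1$ for rational data. □

*Remark* The threshold must depend on the data. For $A=(\varepsilon)$ with $\varepsilon>0$ and $b=(1)$, the system is feasible and $1/\varepsilon$ is a bound, while $G_t(A,b)$ has negative value for all $t<1/\varepsilon$. Like the earlier single-game reductions, ours comes with no efficient way to compute the threshold for arbitrary real $A$.

### 3.2 Cook-type reduction

Adler observed that if $r\ge0$ and $Ar=0$, then the sign constraints on the support of $r$ can be ignored, since adding a multiple of $r$ restores them. We keep one such vector and form each game directly from the original data. There are then no nested problems to undo at the end.

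*Proof of Theorem 4(b)* We maintain $r\ge0$ with $Ar=0$, starting from $r=0$. Let $S$ be the support of $r$ and $T$ its complement. By Gaussian elimination, find an $m\times m$ matrix $L$ whose kernel is the column space of $A_{\bullet S}$. (This space is $\{0\}$ if $S=\emptyset$.) Obtain a solution $(p,u,v)$ of the game

$$EL\,(A_{\bullet T}\ \ {-b}). \tag{7}$$

(i) Suppose that $v<0$, and put $y^\top=u^\top EL$. Then $y^\top A_{\bullet S}=0$, and (3) gives $y^\top(A_{\bullet T}\ \ {-b})<0$. So $y\in Y(A,b)$, and we stop.

(ii) Suppose that $v\ge0$, and write $p=(x_T,\tau)$. By (3) and the property of $E$, we have $L(A_{\bullet T}x_T-\tau b)=0$. We can therefore solve linear equations for $x_S$ so that $Ax=\tau b$. Let $r_k$ be the least positive entry of $r$, and put

$$r'=r+\delta x,\qquad \delta=\frac{r_k}{1+\|x\|_\infty}\qquad(\delta=1\text{ if }r=0).$$

Then $r'$ is nonnegative, is positive on $S$, and satisfies $Ar'=\delta\tau b$. If $\tau>0$, we stop with $r'/(\delta\tau)\in X(A,b)$. If $\tau=0$, then $x_T\ne0$, so $r'$ has larger support than $r$. We replace $r$ by $r'$ and repeat.

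At most $n$ rounds have $T\ne\emptyset$. If $T=\emptyset$, then (7) has one column and is solved by inspection, and the round is the last because $p=(1)$. Thus the solver is called at most $n$ times.

Gaussian elimination is strongly polynomial (Edmonds 1967), and (7) depends only on $A$, $b$ and $S$. So each round takes polynomially many operations, and for rational data the payoffs have polynomial bit length. The bit length of $x$ is polynomial in that of $A$, $b$ and $p$. After the first round, each update multiplies $r$ by the identity matrix with $x/(1+\|x\|_\infty)$ added to its $k$th column. A product of at most $n$ such matrices again has polynomial bit length. □

## 4 From the Minimax Theorem to Farkas' Lemma

Nothing has to be computed here, so the existence of a bound is enough, and Sect. 3 is not needed.

*Proof of Theorem 5* Let $\kappa$ be a bound for $EA$ and take $t>2\kappa\|Eb\|_\infty$. By Theorem 1, the game $G_t(EA,Eb)$ has a solution. By Proposition 3 and (5), it yields a point of $X(A,b)$ or of $Y(A,b)$. Lemma 2 excludes that both sets are nonempty. □

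For completeness, we include the classical step to LP duality.

**Corollary 7** (Strong Duality) *For all real $A,b,c$, either (1) and (2) have optimal solutions of equal value, or one of them is infeasible and the other is infeasible or unbounded.*

*Proof* Apply Theorem 1 and Proposition 3 to the system

$$Ax\ge b,\qquad -A^\top y\ge-c,\qquad b^\top y-c^\top x\ge0,\qquad x,y\ge0. \tag{8}$$

Any feasible $x$ and $y$ for (1–2) satisfy $b^\top y\le y^\top Ax\le c^\top x$. So a solution of (8) is an optimal pair with equal values. If there is none, we obtain $(\eta,\xi,\tau)\ge0$ with

$$A^\top\eta\le\tau c,\qquad A\xi\ge\tau b,\qquad b^\top\eta>c^\top\xi .$$

Since $\tau b^\top\eta\le\eta^\top A\xi\le\tau c^\top\xi$, we must have $\tau=0$. Moreover, $b^\top\eta>0$ or $c^\top\xi<0$. In the first case, $\eta$ certifies that (1) is infeasible, and (2), if feasible, is unbounded along $\eta$. In the second case, $\xi$ certifies that (2) is infeasible, and (1), if feasible, is unbounded along $\xi$. □

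Applying Theorem 4 to (8), with slack variables, therefore produces an optimal pair or an infeasibility certificate for one of the two problems. One game suffices when $A,b,c$ are rational, or algebraic as in Theorem 4(a). For real data, at most $2(m+n)+1$ games suffice. The longer construction of Adler and von Stengel (2026), which is tailored to the pair (1–2), needs at most $m+n$.

The opposite direction of the equivalence is the familiar one. If $G$ has positive entries, then (1) and (2) with $(A,b,c)=(G,e,e)$ are both feasible. An optimal pair $x,y$ with common value $s$ has $s>0$, and $(x/s,\,y/s,\,1/s)$ solves $G$. Thus an LP solver solves games, and strong duality gives back Theorem 1.
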